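# Powers correlation analysis of rounded prices: spurious long memory and a tick-proof test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study volatility clustering for an asset whose zero returns are caused by the rounding of its price. For a rounded random walk with a large tick, the autocorrelations of all powers of the absolute returns approach one positive sequence, which decays like $h^{-1/2}$. Corrections for a time-varying zero-return probability or variance do not remove this effect. We determine all the sign-symmetric statistics of the returns whose mean is unaffected by rounding. Among those built on three consecutive returns, essentially one is centred for every random walk, and its mean is positive in standard stochastic volatility models. It yields a portmanteau test that is valid with an unknown innovation law, a time-varying variance, and a price change probability $g$ that may tend to zero. The test detects clustering of larger order than $(ng)^{-1/2}$, and we prove on a Markov switching family that no test improves on this rate.

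## 1 Introduction

Volatility clustering is usually diagnosed from the autocorrelations of $|r_t|^\delta$, where $r_t$ is a return and $\delta>0$; see McLeod and Li (1983). Patilea and Raïssi (2021) showed that this diagnosis can fail for illiquid assets, because a time-varying zero-return probability imitates persistent volatility. They repaired it by recentring $|r_t|^\delta$. Under their null hypothesis the zero indicators are serially independent. They argue that clustered zeros are implausible when the latent returns are independent, and they name rounded prices among the causes of zeros.

Rounding, however, does cluster the zeros. Just after a price change, the latent price is close to a rounding threshold and is likely to cross it again. This raises the following question. *When the zeros come from rounding, can volatility clustering still be tested without knowing the innovation law, the variance path or the size of the tick relative to the volatility?* We show that it can. Products of absolute returns are replaced by the lengths of the overlaps between successive price moves. The resulting test needs no kernel estimate and has the optimal detection rate.

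Two lines of work are related to this one. The first deals with non-stationarity. Francq and Sucarrat (2023) estimate volatility models with a non-stationary zero process. Patilea and Raïssi (2014) and Chronopoulos, Giraitis and Kapetanios (2022) test for ARCH effects under a changing variance. These papers do not treat the dependence created by a price grid.

The second line deals with rounding; see Gottlieb and Kalay (1985). Amilon (2003) fits parametric GARCH models to discrete prices. La Spada, Farmer and Lillo (2010) find by simulation that rounding attenuates the absolute autocorrelations of an ARCH process. Delattre and Jacod (1997) and Rosenbaum (2009) give limit theorems for rounded diffusions. Rosenbaum uses the fact that rounding preserves the mean absolute return, which is the one-return case of our Proposition 3.1. We know of no earlier test of clustering that is valid under rounding with an unknown innovation law, and of no lower bound for this problem.

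Section 2 gives the framework and describes the failure of the powers correlations. Section 3 derives the corrected statistics, and Section 4 the feasible tests. Section 5 establishes the optimal rate, and Section 6 concludes. The proofs follow the references.

## 2 The framework and the failure of the powers correlations

Prices are measured in ticks, and a return is a price change. The latent and observed prices are

$$X_t=X_{t-1}+\widetilde r_t,\qquad \widetilde r_t=s\,\sigma_t\eta_t,\qquad Y_t=\lfloor X_t\rfloor .$$

We observe $Y_0,\dots,Y_n$, and put $r_t=Y_t-Y_{t-1}$ and $a_t=1\{r_t\ne0\}$. The unknown number $s>0$ sets the degree of illiquidity. The next two assumptions hold throughout.

**Assumption 1 (Initial price).** $X_0$ is uniform on $[0,1)$ and independent of the sequence $(\sigma_t,\eta_t)$.

**Assumption 2 (Innovations).** The $\eta_t$ are iid, with $E\eta_t=0$, $E\eta_t^2=1$ and $E\eta_t^4<\infty$. They have a positive density of bounded variation.

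By Assumption 1, each fractional part $\{X_t\}$ is uniform and independent of all the latent returns.

**Proposition 2.1.** *Let $\sigma_t=1$ and $E|\eta_t|^{2\delta}<\infty$. For fixed $s$, the sequence $(r_t)$ is stationary and ergodic. As $s\to0$, we have $P(a_t=1)=sE|\eta_1|+O(s^2)$ and, for each $h\ge1$,*

$$\operatorname{corr}(|r_t|^\delta,|r_{t-h}|^\delta)\longrightarrow\rho_*(h)>0 .$$

*The limit does not depend on $\delta$, and $\rho_*(h)\sim E|\eta_1|/\sqrt{2\pi h}$ as $h\to\infty$.*

For Gaussian innovations, $\rho_*(1)=1-1/\sqrt2\approx0.29$ and $\rho_*(h)\sim1/(\pi\sqrt h)$. A sufficiently illiquid random walk therefore shows the autocorrelogram of long memory volatility over any given range of lags.

Here $P(a_t=1)$ and $E|r_t|^\delta$ are constant. Hence both corrected autocorrelations of Patilea and Raïssi (2021, Section 3) have the same limits as the classical ones. For small $s$, the associated portmanteau statistics diverge, although the latent returns are iid.

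## 3 Corrected statistics

### 3.1 Statistics unaffected by rounding

For prices $x=(x_0,\dots,x_p)$, let $I_i=(x_{i-1}\wedge x_i,\ x_{i-1}\vee x_i]$ be the interval swept by the $i$th move. For a non-empty $A\subset\{1,\dots,p\}$, the *overlap* $O_A(x)$ is the length of $\bigcap_{i\in A}I_i$. For four prices, define

$$D=\tfrac12(O_{12}+O_{23})-O_{13}-O_{123}. \tag{1}$$

We write $d(w_1,w_2,w_3)$ for $D$ as a function of the three increments.

Consider functions $\Phi$ on $\mathbb R^{p+1}$ that depend only on the increments and satisfy $\Phi(0)=0$ and $\Phi(-x)=\Phi(x)$. Call such a function *tick-proof* if, for all $x$ and all tick sizes $\tau>0$,

$$\int_0^1\Phi\big(\tau\lfloor u+x_0/\tau\rfloor,\dots,\tau\lfloor u+x_p/\tau\rfloor\big)\,du=\Phi(x).$$

**Proposition 3.1.**

*(i) $\Phi$ is tick-proof if and only if it is a linear combination of overlaps.*

*(ii) The sum of $d$ over the six orderings of any three increments is zero.*

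*(iii) For $p=3$, a tick-proof $\Phi$ has mean zero under every random walk with integrable steps if and only if it is a linear combination of $D$, $O_1-O_2$, $O_2-O_3$ and $O_{12}-O_{23}$. For $p=2$, only multiples of $O_1-O_2$ have this property.*

The differences in (iii) telescope when summed over time. Thus three returns are needed, and with three returns the choice of $D$ is forced. The functions in (i) are extensions of set functions in the sense of Lovász (1983). The zero mean of $D$ is a form of the three-step case of Kac's (1954) formula for the expected maximum of a random walk; see also Spitzer (1956).

For a horizon $h\ge1$, let

$$D_t(h)=D(Y_{t-3h},Y_{t-2h},Y_{t-h},Y_t).$$

When the four prices take at most two adjacent values,

$$D_t(1)=\tfrac12(a_{t-2}a_{t-1}+a_{t-1}a_t)-a_{t-2}a_t-a_{t-2}a_{t-1}a_t .$$

For a very illiquid asset, the statistic thus compares the autocovariances at lags one and two. The correction for rounding is the frequency of three consecutive price changes.

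### 3.2 Behaviour under volatility clustering

Let $(\sigma_t\eta_t)$ be stationary and integrable. Put $W_j=\sum_{(j-1)h<t\le jh}\sigma_t\eta_t$ and $V_j=|W_j|$. By Proposition 3.1(i), for every $s$,

$$E D_t(h)=s\,\kappa(h),\qquad \kappa(h):=E\,d(W_1,W_2,W_3). \tag{2}$$

**Proposition 3.2.** *If the law of $(W_1,W_2,W_3)$ is invariant under separate sign changes, then*

$$4\kappa(h)=E\big[2\min(V_2,V_1+V_3)-\min(V_1,V_2+V_3)-\min(V_3,V_1+V_2)\big]. \tag{3}$$

*(a) Let $\eta_t$ be symmetric and unimodal. Let $(\sigma_t)$ be a positive, integrable, stationary Markov chain, independent of $(\eta_t)$. Suppose that its transition density $Q$ with respect to its stationary law is positive and symmetric, and that*

$$Q(x,y)Q(x',y')\ge Q(x,y')Q(x',y)\qquad(x<x',\ y<y'). \tag{4}$$

*Then $\kappa(h)>0$ for every $h\geq1$, unless the $\sigma_t$ are iid.*

*(b) Let $\eta_t$ be symmetric and $1\le\delta\le4$. In the stationary power ARCH model $\sigma_t^\delta=1+\theta|\sigma_{t-1}\eta_{t-1}|^\delta$, we have $\kappa(1)=c\theta+o(\theta)$ as $\theta\downarrow0$, with $c>0$.*

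Formula (3) asks whether a return is better matched in size by its two neighbours than by two returns on the same side of it. Part (a) covers Gaussian AR(1) log-volatility and two-state Markov switching volatility, in both cases with any positive autocorrelation. In these models $\kappa(h)$ vanishes exactly when there is no clustering.

## 4 Data-driven tools

The null hypothesis is the following.

**Assumption 3 (Time-varying deterministic variance).** The $\sigma_t$ are non-random and may depend on $n$. They lie in a fixed interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$, and $\sum_{t<n}|\sigma_{t+1}-\sigma_t|$ is bounded in $n$.

This includes the piecewise Lipschitz paths of Patilea and Raïssi (2021). The zero-return probability then varies over time as well.

Fix $m\geq1$ and put $p=3m$. Split the dates $p,\dots,n$ into consecutive blocks of length $L$, the last being possibly shorter. Let $B_j(h)$ be the sum of $D_t(h)$ over block $j$, and let $B_j=(B_j(1),\dots,B_j(m))'$. Define

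$$T_n(h)=\frac{\sum_jB_j(h)}{\{\sum_jB_j(h)^2\}^{1/2}},\qquad 
\mathcal S_n^m=\Big(\sum_jB_j\Big)'\Big(\sum_jB_jB_j'\Big)^{+}\Big(\sum_jB_j\Big),$$

where $0/0=0$ and $+$ denotes the Moore–Penrose inverse. The statistic $\mathcal S_n^m$ is the squared norm of the projection of $(1,\dots,1)$ on the span of the vectors $(B_j(h))_j$. Hence $\mathcal S_n^m\ge T_n(h)^2$.

**Assumption 4 (Illiquidity and block length).** The sequence $s=s_n$ is bounded, $ns^2\to\infty$, $L\to\infty$ and $L/n\to0$.

The condition on $s$ is close to necessary. If $ns^2\to0$, Doob's inequality shows that the observed price never moves, with probability tending to one.

**Proposition 4.1.** *Under Assumptions 1–4, $T_n(h)\stackrel d\to\mathcal N(0,1)$ for each $h\le m$, and $\mathcal S_n^m\stackrel d\to\chi^2_m$.*

The same critical values therefore serve for a fixed tick and for an asset whose returns are almost all zero. The innovations need not be symmetric. A plot of $T_n(h)$ against $h$ can replace the powers autocorrelogram.

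**Proposition 4.2.** *Suppose that Assumption 4 holds and $\kappa(h)>0$. Then $T_n(h)\to+\infty$ in probability in each of the following cases.*

*(i) The model and $s$ are fixed, and $(r_t)$ is ergodic. Ergodicity holds in both models of Proposition 3.2.*

*(ii) The volatility is a stationary Markov chain in $[\underline\sigma,\overline\sigma]$, independent of $(\eta_t)$, whose law may depend on $n$. The maximal correlation of $\sigma_0$ and $\sigma_1$ is at most a fixed $\varrho<1$, and $ns\,\kappa(h)^2\to\infty$.*

The expected number of price changes is of order $ns$, and (ii) shows that this number acts as the sample size. For comparison, the estimators of the level of volatility in Rosenbaum (2009) converge at the rate $(ns^2)^{-1/2}$ in our notation.

## 5 The optimal detection rate

Let $(\zeta_t)$ be the stationary chain on $\{-1,1\}$ with $P(\zeta_t=\zeta_{t-1}\mid\zeta_{t-1})=(1+\theta)/2$, where $0\le\theta\le1/2$. Take it independent of $(\eta_t)$, and let $\sigma_t$ take one of two fixed distinct positive values according to $\zeta_t$. The latent powers autocorrelations are proportional to $\theta^h$. At $\theta=0$ the latent returns are iid, so Proposition 4.1 applies after normalising them.

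Let $P_\theta$ be the law of the observations, and KL the Kullback–Leibler divergence.

**Proposition 5.1.** *Let $\eta_t$ be symmetric and unimodal, let Assumption 4 hold, and let $\theta=\theta_n$.*

*(i) If $ns\theta^2\to\infty$, then $T_n(1)\to+\infty$ in probability.*

*(ii) If $ns\theta^2\to0$, then $\mathrm{KL}(P_\theta\|P_0)=O(ns\theta^2)\to0$. Hence the power of any test exceeds its size by at most $o(1)$, even if everything except $\theta$ is known.*

*(iii) Suppose instead that one observes $a_t\widetilde r_t$, where the $a_t$ are iid Bernoulli($g$) and independent of the latent process. Then $\mathrm{KL}(P_\theta\|P_0)\le\frac43ng^2\theta^2$.*

With a price change probability $g\asymp s$, the detection boundary under rounding is therefore $(ng)^{-1/2}$. Under independent amplitude modulation it is at least $(ng^2)^{-1/2}$. The clustering of price changes that invalidates the powers correlations also supplies adjacent non-zero returns. These make true volatility clustering easier to detect than when returns are missing at random.

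## 6 Conclusion

The origin of the zero returns matters for the analysis of volatility.

- If they come from rounding, the powers correlations can suggest long memory for a pure random walk. Recentring does not help.
- The overlap statistic has exactly the same mean for latent and rounded prices. It gives a test with standard critical values, which is robust to variance breaks and has the optimal rate on the family of Section 5.

The results concern a uniform grid, without bid–ask noise or non-trading days. Since $\kappa(h)$ vanishes for exchangeable returns, very persistent volatility calls for long horizons and long samples. We have not studied optimal constants or finite-sample power.

## Proofs

The positive constants $c$ and $C$ do not depend on $n$, $s$, $\theta$ or the dates.

An integer belongs to $(x,y]$ if and only if it belongs to $(\lfloor x\rfloor,\lfloor y\rfloor]$. Therefore

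$$O_A(\lfloor x_0\rfloor,\dots,\lfloor x_p\rfloor)=\#\Big(\mathbb Z\cap\bigcap_{i\in A}I_i(x)\Big). \tag{5}$$

The mean number of integers in a uniformly shifted interval is its length. Hence the overlaps are tick-proof.

### Proof of Proposition 2.1

The chain $(\{X_t\},\eta_t)$ is stationary and has a positive two-step transition density, so it is ergodic. The return $r_t=-\lfloor\{X_t\}-s\eta_t\rfloor$ is a function of its state.

Let $R=\sum_{t=1}^{h+1}|\eta_t|$. On $\{sR<1\}$, the latent path crosses at most one integer level up to date $h+1$. Then

$$a_1=|r_1|^\delta=|r_1|^{2\delta}=O_1(Y),\qquad |r_1r_{h+1}|^\delta=O_{\{1,h+1\}}(Y).$$

On $\{sR\ge1\}$, all these variables are bounded by $(2sR)^{\max(2\delta,2)}$, whose mean is $O(s^2)$. Let $J_t$ be the $t$th interval swept by the walk with steps $\eta_t$. By (5), the first group of variables has mean $sE|\eta_1|+O(s^2)$, and the second has mean $sE|J_1\cap J_{h+1}|+O(s^2)$. Thus

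$$\rho_*(h)=E|J_1\cap J_{h+1}|\big/E|\eta_1|,$$

which is positive because the density is positive.

Let $G(y)$ be the probability that $y$ lies between $0$ and $\eta_1$, so that $\int G=E|\eta_1|$. Let $f_h$ be the density of $\eta_1+\dots+\eta_h$. For $h\geq2$,

$$E|J_1\cap J_{h+1}|=\iint G(-x)G(y)f_{h-1}(x-y)\,dx\,dy .$$

By the local limit theorem for bounded densities (Feller, 1971, XV.5), $\sqrt h f_h$ is uniformly bounded and converges pointwise to $(2\pi)^{-1/2}$. Dominated convergence concludes the proof. ∎

### Proof of Proposition 3.1

(i) Only necessity remains. Let $\max x-\min x<\tau$. The shifted grid has at most one point $\ell$ in $(\min x,\max x]$, and that point has density $1/\tau$. If there is no such point, the rounded vector is constant. Otherwise it equals $\tau(1\{x_i\ge\ell\})_i$ up to a constant.

By the invariances of $\Phi$, its value at this vector depends only on $\tau$ and the indicators $1\{\ell\in I_i\}$. It is thus a multilinear polynomial in these indicators, without constant term. Integrating in $\ell$ gives $\Phi=\sum_Ac_A(\tau)O_A$ on $\{\max x-\min x<\tau\}$. The combinations obtained for two values of $\tau$ agree near zero and are positively homogeneous. They therefore agree everywhere.

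(ii) The function $d$ is unchanged by reversing the order or changing all the signs. It vanishes when the increments have a common sign. For $x,y,z\ge0$,

$$\begin{aligned}
d(x,y,-z)&=\tfrac32(y\wedge z)-\min(z,x+y),\\
d(x,-y,z)&=2\min(y,x+z)-\tfrac32(x\wedge y)-\tfrac32(y\wedge z).
\end{aligned} \tag{6}$$

Indeed, in the first case $O_{12}=O_{123}=0$, $O_{23}=y\wedge z$ and $O_{13}+O_{23}=\min(z,x+y)$. In the second, $O_{12}=x\wedge y$, $O_{23}=y\wedge z$ and $O_{13}=O_{123}=O_{12}+O_{23}-\min(y,x+z)$. It follows that $d(x,y,-z)+d(y,x,-z)+d(x,-z,y)=0$, which proves (ii).

(iii) Sufficiency follows from (ii). For necessity, take steps equal to $\pm1$ with probability $q/2$ each, and to $0$ otherwise. Then

$$EO_i=q,\qquad EO_{12}=EO_{23}=\frac{q^2}2,\qquad EO_{13}=\frac{q^2}2-\frac{q^3}4,\qquad EO_{123}=\frac{q^3}4 .$$

A zero mean for all $q$ imposes three independent constraints on seven coefficients. The four listed combinations span the solutions. For $p=2$ there are two constraints on three coefficients. ∎

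### Proof of Proposition 3.2

Averaging $d$ over the signs and using (6) gives (3).

(a) Symmetry of $Q$ makes the chain reversible. By (3) and stationarity,

$$2\kappa(h)=E[\min(V_0,V_1+V_{-1})-\min(V_0,V_1+V_2)].$$

We have $\min(V_0,V_1+z)=V_0\wedge V_1+\int_0^\infty1\{V_0-V_1>x\}1\{z>x\}dx$. The $V_j$ are independent given the volatility path $\sigma$. Hence $2\kappa(h)=\int_0^\infty E(F_xG_x)\,dx$, where

$$F_x=P(V_0-V_1>x\mid\sigma),\qquad G_x=P(V_{-1}>x\mid\sigma)-P(V_2>x\mid\sigma).$$

For $x>0$, the probability $P(V_j>x\mid\sigma)$ is strictly increasing in each $\sigma_t$ entering $W_j$. To see this, let $W'$ be the sum of the other terms. Given $\sigma$, it is zero or symmetric unimodal, since this class is closed under convolution. So $P(|W'+y|\le x\mid\sigma)$ is non-increasing in $|y|$, is positive near zero and tends to zero. Take $y=\sigma_t\eta_t$ and use the positive density of $\eta_t$.

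We now use the duplicate-variable device of correlation inequalities; see Lebowitz (1974). Condition on the unordered pairs $\{\sigma_{1-i},\sigma_i\}=\{u_i^-\le u_i^+\}$, $1\le i\le2h$. Define signs $\epsilon_i$ by $\sigma_{1-i}=u_i^{\epsilon_i}$, with a fair coin for ties. Their conditional law is proportional to a product of nearest-neighbour weights:

$$Q(u_i^+,u_{i+1}^+)Q(u_i^-,u_{i+1}^-)\ \text{ if }\epsilon_i=\epsilon_{i+1},\qquad 
Q(u_i^+,u_{i+1}^-)Q(u_i^-,u_{i+1}^+)\ \text{ otherwise}.$$

By (4), this is a ferromagnetic Ising chain without external field. Increasing functions of the signs therefore have non-negative covariance (Fortuin, Kasteleyn and Ginibre, 1971). Both $F_x$ and $G_x$ are increasing, and $G_x$ is odd, hence conditionally centred. Thus the conditional mean of $F_xG_x$ is non-negative.

Suppose that the two weights differ for $i=h$. Then there are no ties at $h$ or $h+1$, and $\operatorname{Cov}(\epsilon_h,\epsilon_{h+1})>0$. For small $e>0$, the functions $F_x-e\epsilon_h$ and $G_x-e\epsilon_{h+1}$ are still increasing. The conditional covariance of $F_x$ and $G_x$ is then at least $e^2\operatorname{Cov}(\epsilon_h,\epsilon_{h+1})>0$.

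Since $Q>0$, the equality $\kappa(h)=0$ therefore forces $Q(x,y)Q(x',y')=Q(x,y')Q(x',y)$ almost everywhere. Integrating out $x'$ and $y'$ gives $Q=1$, which is independence.

(b) Put $e_t=|\eta_t|$. By concavity, $0\le(\sigma_t-1)/\theta\le\sigma_{t-1}^\delta e_{t-1}^\delta/\delta$. The bound is increasing in $\theta$, and integrable when $\theta Ee_t^\delta<1$. By dominated convergence,

$$V_t=e_t(1+\theta e_{t-1}^\delta/\delta)+o(\theta)\quad\text{in }L^1 .$$

The integrand of (3) is Lipschitz and almost surely differentiable at $(e_1,e_2,e_3)$, so we may differentiate under the expectation. We may also centre $e_{t-1}^\delta$, because a common rescaling of iid returns leaves $\kappa(1)=0$.

For independent copies $x,y,z$ of $e_1$, put

$$\alpha=\operatorname{Cov}(y1_{y<x+z},x^\delta),\quad \beta=\operatorname{Cov}(x1_{y>x+z},y^\delta),\quad \gamma=\operatorname{Cov}(x1_{y>x+z},z^\delta).$$

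By monotonicity, $\alpha,\beta>0>\gamma$. The three minima in (3) contribute $(\alpha+\beta)/\delta$, $(\beta+\gamma)/\delta$ and $(\alpha+\gamma)/\delta$ to the derivative. Thus $c=(\alpha+\beta-2\gamma)/(4\delta)>0$. ∎

### Preliminaries for Section 4

Let $(\sigma_t)$ lie in $[\underline\sigma,\overline\sigma]$ and be independent of $(\eta_t)$. Write $E_\sigma$ for expectation given its path, and $\mathcal F_t$ for the $\sigma$-field of $X_0,\dots,X_t$. The conditional mean of $|r_t|$ given $\widetilde r_t$ is $|\widetilde r_t|$, and $|r_t|\le1+|\widetilde r_t|$. Hence

$$E|r_t|^q\le Cs,\qquad1\le q\le4. \tag{7}$$

Let $\varphi$ be the characteristic function of $\eta_t$, and put $\omega_k=2\pi ks$. We have $|\varphi(\omega)|^2=1-\omega^2+o(\omega^2)$ at zero, $|\varphi|<1$ elsewhere, and $|\varphi(\omega)|\le C/|\omega|$. So $|\varphi(\sigma_t\omega_k)|\le\lambda_k:=(1+c\omega_k^2)^{-1/2}$. Moreover, with $k\neq0$ in the last two bounds,

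$$\sum_{k\in\mathbb Z}\lambda_k^2\le\frac Cs,\qquad\sum_{k\ne0}\frac1{\omega_k^{2}}\le\frac C{s^2},\qquad\sum_{N\ge4}\lambda_k^{N/2}\le\frac C{\omega_k^{2}},\qquad\frac{\omega_k^2\wedge1}{\omega_k^2}\le C\lambda_k^2. \tag{8}$$

Call $G_u$ a *window variable* if it is an integrable function of $(X_{u-p},\dots,X_u)$ that is unchanged by a common integer translation. Its conditional mean given $X_{u-p}$ is periodic, with Fourier coefficients $g_k=E_\sigma(G_ue^{-2\pi ikX_{u-p}})$. For $N=u-p-t\ge4$, convolution gives the absolutely convergent series

$$E_\sigma(G_u\mid\mathcal F_t)=\sum_kg_k\,e^{2\pi ikX_t}\prod_{l=t+1}^{t+N}\varphi(\sigma_l\omega_k). \tag{9}$$

Fix $b\in\mathbb R^m\setminus\{0\}$ and put $Z_t=\sum_hb_hD_t(h)$. Then $|Z_t|\le C\sum_{l=t-p+1}^t|r_l|$. Let $\phi_\ell(x_0,\dots,x_p)$ be the same linear combination as $Z_t$, with each overlap replaced by the indicator that $\ell$ lies in the corresponding intersection. By (5),

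$$Z_t=\sum_{j\in\mathbb Z}\phi_{(j-X_{t-p})/s}(S^t),\qquad S^t=s^{-1}(X_{t-p+l}-X_{t-p})_{0\le l\le p}.$$

As a periodic function of $X_{t-p}$, this has Fourier coefficients

$$s\Psi_t(\omega_k),\qquad\text{where }\ \Psi_t(\omega)=\int\phi_\ell(S^t)e^{i\omega\ell}d\ell. \tag{10}$$

With $R_t=\sum_{l=t-p+1}^t|\eta_l|$, the $j$th derivative of $\Psi_t$ is bounded by $CR_t^{j+1}$ for $j=0,1,2$.

### Proof of Proposition 4.1

We use a martingale approximation, as do Delattre and Jacod (1997) and Rosenbaum (2009). The smaller fluctuations obtained here come from a double zero of $E\Psi_t$ at the origin.

*Step 1: the double zero.* Suppose first that $\sigma$ is constant on the window, and consider a single horizon. The four relevant points of $S^t$ are a starting point $W'$ followed by three iid increments $W_1,W_2,W_3$, independent of $W'$. Proposition 3.1(ii) gives $E\Psi_t(0)=0$.

Let $\mu=W'+(W_1+W_2+W_3)/2$, and write

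$$\int\ell\,\phi_\ell\,d\ell=\mu\,d(W_1,W_2,W_3)+\int(\ell-\mu)\phi_\ell\,d\ell .$$

The first term has mean zero by Proposition 3.1(ii), since $\mu$ is symmetric in the increments. Exchanging $W_1$ and $W_3$ reflects the three intervals about $\mu$ and reverses their order. This changes the sign of the second term, which therefore also has mean zero. Hence $E\Psi_t'(0)=0$.

The map $x\mapsto\phi_\cdot(x)$ is Lipschitz into $L^1(d\ell)$. Comparing with a constant volatility, we obtain under Assumption 3

$$|E\Psi_t(\omega)|\le C(\omega^2\wedge1+\varepsilon_t), \tag{11}$$

where $\varepsilon_t$ is the variation of $\sigma$ on the window, and $\sum_t\varepsilon_t\le C$.

*Step 2: the martingale.* Put

$$H_t=\sum_{u=t+1}^nE(Z_u\mid\mathcal F_t),\qquad\xi_t=Z_t+H_t-H_{t-1}.$$

The $\xi_t$, $p\le t\le n$, are martingale differences and window variables.

Consider the part of $H_t$ with $u\ge t+p+4$. By (8)–(11), it is a periodic function of $X_t$ whose $k$th Fourier coefficient is at most $Cs\lambda_k^2$ in modulus, including for $k=0$. By (8) and Parseval's identity, it is bounded by $C$ and has second moment at most $Cs$. For the remaining terms, at most $p+3$ in number, use (7) and Jensen's inequality. This gives

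$$|H_t|\le C\Big(1+\sum_{l=t-p+2}^t|r_l|\Big),\qquad E|H_t|^q+E|\xi_t|^q\le Cs\quad(q=2,4). \tag{12}$$

*Step 3: non-degeneracy.* We show that $v_n^2:=\sum_tE\xi_t^2\ge cns$ for large $n$. Let $h$ be the largest index with $b_h\ne0$. Consider the event that, for some integer $y$, the path $Y-y$ has the following form. It has $p$ zeros ending at a given date $t_0$. They are followed by $K$ copies of the word made of $3h-1$ ones and then $p$ zeros, ending at date $t_1$.

For fixed $K$, this event has probability at least $cs$. Indeed, fix $e>0$ with $2es\le1$ for all $n$. Require $X_t-y-1$ to lie in $(es,2es)$ for a one, and in $(-2es,-es)$ for a zero. The first requirement has probability $es$. Each later one has conditional probability bounded below, because the density is positive.

Sample this path with step $h'\le h$. Every gap between two runs of ones contains at least three sampled dates. So does every run of ones, except when $h'=h$, where exactly one residue class contains two. That class produces the pattern $(0,1,1,0)$, for which $D=-1$. All other windows contain at most one move and give $D=0$.

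Therefore $\sum_{t_0<t\le t_1}Z_t=-Kb_h$ on the event, while $|H_{t_0}|+|H_{t_1}|\le C$ by (12). For a large fixed $K$, the sum of the $\xi_t$ over this stretch is then at least one in absolute value. By orthogonality, $\sum_{t_0<t\le t_1}E\xi_t^2\ge cs$. Summing over disjoint stretches proves the claim.

*Step 4: the central limit theorem.* Apply (9) to $\xi_u^2$, whose coefficients are bounded by $Cs$. For $N=u-p-t\ge4$,

$$|\operatorname{Cov}(\xi_t^2,\xi_u^2)|\le Cs^2\sum_{k\ne0}\lambda_k^N .$$

By (8) and (12), for any interval of dates $J$,

$$\operatorname{Var}\Big(\sum_{t\in J}\xi_t^2\Big)\le C\,\#J. \tag{13}$$

Since $ns^2\to\infty$, it follows that $\sum_t\xi_t^2/v_n^2\to1$ in probability. Also $\sum_tE\xi_t^4/v_n^4\le C/(ns)\to0$, so $\max_t|\xi_t|/v_n\to0$ in $L^2$. These two conditions imply $\sum_t\xi_t/v_n\stackrel d\to\mathcal N(0,1)$ (McLeish, 1974, Theorem 2.3). By (12), the same holds for $\sum_tZ_t/v_n$.

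*Step 5: the denominator.* Let $N_j$ be the sum of $\xi_t$ over block $j$, and let $q_j$ be the sum of $\xi_t^2$ over it. By (12),

$$E\sum_j(b'B_j-N_j)^2\le Cns/L=o(v_n^2).$$

The variables $N_j^2-q_j$ are martingale differences. By Burkholder's inequality and (13), their second moments are at most $CEq_j^2\le C(L^2s^2+L)$. Their sum thus has variance at most $C(nLs^2+n)=o(v_n^4)$. Hence $\sum_j(b'B_j)^2/v_n^2\to1$ in probability, which proves the result for $T_n(h)$.

Finally, $v_n^2=b'\Sigma_nb$ for a symmetric matrix $\Sigma_n$, and $\Sigma_n/(ns)$ is bounded. By Step 3, each of its subsequential limits $\Sigma$ is positive definite. Along such a subsequence, the Cramér–Wold device gives $(ns)^{-1/2}\sum_jB_j\stackrel d\to\mathcal N(0,\Sigma)$. Polarisation gives $(ns)^{-1}\sum_jB_jB_j'\to\Sigma$ in probability. The $\chi_m^2$ limit follows. ∎

### Proof of Proposition 4.2

Write $\kappa=\kappa(h)$ and $Z_t=D_t(h)$.

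(i) The ergodic theorem gives $n^{-1}\sum_tZ_t\to s\kappa$. Applied to $|Z_t|$, it gives $\sum_j|B_j(h)|=O(n)$ and, since $L=o(n)$, $\max_j|B_j(h)|=o(n)$. The denominator of $T_n(h)$ is thus $o(n)$.

For ergodicity, use the chain $(\{X_t\},\sigma_t,\eta_t)$ in model (a), and $(\{X_t\},\sigma_t\eta_t)$ in model (b). Each is stationary and has a positive two-step transition density.

(ii) By (9), for $N=u-p-t\geq4$,

$$E(Z_tZ_u)=\sum_kE\Big[f_kg_k\prod_{l=t+1}^{t+N}\varphi(\sigma_l\omega_k)\Big],\qquad f_k=E_\sigma(Z_te^{2\pi ikX_t}),$$

where the $g_k$ are the coefficients of $Z_u$. Here $f_k$ depends on volatilities up to date $t$, and $g_k$ on volatilities after date $t+N$. By (10),

$$g_k=sE_\sigma\Psi_u(\omega_k),\qquad f_k=sE_\sigma\big[\Psi_t(-\omega_k)e^{i\omega_kS^t_p}\big].$$

Both are bounded by $Cs$. Since $E\Psi_t(0)=\kappa$, their means are at most $Cs(\kappa+|\omega_k|\wedge1)$ in modulus. The term $k=0$ differs from $s^2\kappa^2$ by at most $Cs^2\varrho^N$.

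For $k\neq0$, put $j=\min(\lfloor N/4\rfloor,\lfloor1/|\omega_k|\rfloor)$ and condition on $\sigma_{t+j+1},\dots,\sigma_{t+N-j}$. The factors at these dates have product at most $\lambda_k^{N/2}$ in modulus. The two remaining sides are conditionally independent. Since $|\varphi(\omega)-1|\le\omega^2/2$,

$$\begin{aligned}
\Big\|E\Big[f_k\prod_{l=t+1}^{t+j}\varphi(\sigma_l\omega_k)\,\Big|\,\sigma_{t+j+1}\Big]\Big\|_2
&\le|Ef_k|+Cs(\varrho^{j+1}+j\omega_k^2)\\
&\le Cs(\kappa+|\omega_k|\wedge1+\varrho^{N/4}).
\end{aligned}$$

The other side satisfies the same bound. By the Cauchy–Schwarz inequality, the $k$th term is at most $Cs^2\lambda_k^{N/2}(\kappa^2+\omega_k^2\wedge1+\varrho^{N/2})$ in modulus. Summing with (8), and using (7) for nearby dates, we get

$$\sum_u|\operatorname{Cov}(Z_t,Z_u)|\le C(s+\kappa^2).$$

Now $n(s+\kappa^2)=o(n^2s^2\kappa^2)$, because $ns\kappa^2\to\infty$ and $ns^2\to\infty$. Hence $\sum_tZ_t=ns\kappa(1+o_p(1))$, while

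$$E\sum_jB_j(h)^2\le Cn(s+\kappa^2)+nLs^2\kappa^2=o(n^2s^2\kappa^2).$$

The result follows. ∎

### Proof of Proposition 5.1

(i) The quantity $\kappa(1)$ is a polynomial of degree at most two in $\theta$. It vanishes at $\theta=0$ and $\theta=1$, where the returns are exchangeable. So $\kappa(1)=c\theta(1-\theta)$, and $c>0$ by Proposition 3.2(a). The maximal correlation is $\theta\le1/2$, and Proposition 4.2(ii) applies.

(ii) For large $n$ we have $\theta\le1/20$, $\theta^2\le s$ and $ns\ge1$. We reveal additional information in stages. There will be $O(ns)$ stages on average, each carrying divergence $O(\theta^2)$.

Let $\Delta_t=\operatorname{dist}(X_t,\mathbb Z)/s$, and define

$$M(x)=\big\lceil(1+x)^{6/5}\wedge s^{-1}\big\rceil,\qquad t_0=0,\qquad t_{j+1}=t_j+M(\Delta_{t_j}).$$

First reveal $(X_0,\zeta_0)$, whose law does not depend on $\theta$. Then, as long as $t_j<n$, reveal

$$X_{t_{j+1}},\qquad\zeta_{t_{j+1}},\qquad\sum_{t_j<t<t_{j+1}}\zeta_t,\qquad(Y_t)_{t_j<t\le t_{j+1}}. \tag{14}$$

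The observations are a function of these records. By the strong Markov property, the law of a record given the earlier ones depends only on $(X_{t_j},\zeta_{t_j})$.

*Step 1: the number of stages.* Condition on the past at the start of a stage of length $M$. For a date $t$ in the stage, $\Delta_t\le\Delta_{t_j}+|X_t-X_{t_j}|/s$, and the last term has second moment at most $CM$. Hence the conditional mean of $M(\Delta_t)$ is at most $CM$. (This is immediate if $M=\lceil1/s\rceil$; otherwise $(1+\Delta_{t_j})^{6/5}\le M$.)

By Jensen's inequality, $\sum_{t_j\le t<t_{j+1}}1/M(\Delta_t)$ has conditional mean at least $c$. Each $\Delta_t$ is uniform on $[0,1/(2s)]$, so

$$E_\theta\frac1{M(\Delta_t)}\le s+2s\int_0^\infty(1+x)^{-6/5}dx=11s .$$

All stages end by date $3n$. Their expected number under $\theta$ is therefore at most $Cns$.

*Step 2: the first three items of a record.* Fix the initial state of a stage and relabel its dates $0,\dots,M$. The likelihood ratio of the latent variables is

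$$\Lambda=\prod_{t=1}^M(1+\theta\zeta_{t-1}\zeta_t).$$

From now on, expectations and norms are taken under $\theta=0$. Let $\mathcal G$ be generated by the first three items of (14), and $\mathcal H$ by all four. The law of $X_M$ given the $\zeta_t$ depends only on the second and third items. So $E(\Lambda\mid\mathcal G)$ is the symmetrisation of $\Lambda$ in the $N=M-1$ interior signs.

Expand $\Lambda-1$ over non-empty sets of edges $(t-1,t)$. Such a set consists of $j\ge1$ maximal runs, and its monomial is the product of the signs at their endpoints. Group the sets by $j$, by the ordered run lengths, and by whether they touch $0$ and whether they touch $M$.

Within a group, let $i$ be the number of runs touching neither end, and $k$ the number of interior endpoints. Then $2i\le k\le\min(2j,N)$, and the group has at most $\binom Ni$ members. A symmetrised monomial is an average of $\binom Nk$ orthonormal monomials, so its norm is $\binom Nk^{-1/2}$. For $k\geq1$ we have $\binom Nk\ge(N/k)^k\ge(N/k)^{2i}$, and hence

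$$\binom Ni\binom Nk^{-1/2}\le\frac{k^i}{i!}\le e^{2j}.$$

The final bound also holds for $k=0$. Summing over the groups,

$$\|E(\Lambda\mid\mathcal G)-1\|_2\le4\sum_{j\ge1}\Big(\frac{e^2\theta}{1-\theta}\Big)^j\le C\theta. \tag{15}$$

*Step 3: the rounded path.* Let $U$ be the event that $Y$ moves during the stage. If $\Delta_0\ge1$, Doob's inequality gives $P(U)\le CM^2/\Delta_0^4$. Since $M\le2(1+\Delta_0)^{6/5}$, in all cases

$$P(U)\le CM^{-4/3}.$$

Put $\Gamma=\Lambda-E(\Lambda\mid\mathcal G)$ and $U'=U\cup\{P(U\mid\mathcal G)>1/2\}$. Then $U'\in\mathcal H$ and $P(U')\le3P(U)$. On $U^c$ the two $\sigma$-fields have the same trace, so there

$$E(\Gamma\mid\mathcal H)=-E(\Gamma1_U\mid\mathcal G)\big/P(U^c\mid\mathcal G).$$

Use Jensen's inequality on $U'$, and this formula with the conditional Cauchy–Schwarz inequality outside $U'$. Hölder's inequality then gives

$$\|E(\Gamma\mid\mathcal H)\|_2^2\le2E(\Gamma^21_{U'})\le C\|\Lambda-1\|_8^2\,P(U)^{3/4}.$$

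For a multilinear polynomial $f$ in independent fair signs, with coefficients $f_A$, the hypercontractive inequality states that $\|f\|_8^2\le\sum_A7^{\#A}f_A^2$ (O'Donnell, 2014, Chapter 9). The products $\zeta_{t-1}\zeta_t$ are such signs, and $M\theta^2\le2$. Thus

$$\|\Lambda-1\|_8^2\le(1+7\theta^2)^M-1\le CM\theta^2,$$

and so $\|E(\Gamma\mid\mathcal H)\|_2^2\le C\theta^2$.

Together with (15), this bounds the chi-square divergence of a record, $\|E(\Lambda\mid\mathcal H)-1\|_2^2$, by $C\theta^2$, uniformly in the initial state. Its KL divergence is no larger. The chain rule, Step 1 and the data processing inequality give $\mathrm{KL}(P_\theta\|P_0)\le Cns\theta^2$. Pinsker's inequality gives the statement on tests.

(iii) Reveal the $a_t$, and also $(\zeta_t,\eta_t)$ at the dates where $a_t=1$. Two successive such dates at distance $k$ contribute the divergence of a Bernoulli$((1+\theta^k)/2)$ law from a fair one, which is at most $\theta^{2k}$. The expected number of such pairs is at most $ng^2$. The total is at most $ng^2\sum_{k\ge1}\theta^{2k}\le\frac43ng^2\theta^2$. ∎
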